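\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathbb{F}}

\title{One Code for All Cache Capacities and All Sets of Users: Worst-Case Optimal Delivery under Uniform Random Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server with $N$ files serves $K$ users with distinct cache capacities. Each user stores uncoded bits from the beginning of a uniformly random ordering of each file, and the server knows these orderings. For this decentralized placement, in the limit of large files, a single linear code is shown to be worst-case optimal for all sets of users and all cache capacities at once. Given the demands, the code assigns to each user a message that does not depend on the capacities of the others. The messages of any set of users compress to the smallest worst-case rate at which that set could be served if it were alone. This holds for all $N$ and $K$. Under the same placement, it determines the achievable decoding deadlines, the link rates of trees with cacheless relays, and the high-SNR delivery time over a Gaussian broadcast channel. The code also yields one stream, built without knowing any capacity, from which each user decodes at the optimal rate of a network in which everyone has that user's capacity. With a centralized placement, a similar stream attains the entire optimal memory-rate trade-off for uncoded placement.
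\end{abstract}

\section{Introduction}\label{Intro}
In coded caching \cite{MN14}, users store parts of a library during a \textit{placement phase}, before their demands are known. In the \textit{delivery phase}, the server exploits the stored parts to make each transmission useful to several users. In the \textit{decentralized} version \cite{MN15}, each user picks its bits at random, with no coordination.

Wang et al. \cite{Wang} extended decentralized caching to distinct cache capacities by padding subfiles with zeros before adding them. Mohammadi Amiri, Yang and G\"und\"uz \cite{AYG,AYGj} lowered the delivery rate when there are more users than files, by removing some of the redundancy caused by repeated requests. For equal capacities, Yu, Maddah-Ali and Avestimehr \cite{YMA} found the optimal rate under uncoded placement. Schemes for distinct capacities based on numerical optimization are given in \cite{IZY,WangCui}.

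These schemes are designed for one capacity vector, and the delivery rate measures the moment at which the last user is served. When the capacities are skewed, that moment is dictated by the smallest caches. Two questions follow. Can any chosen set of users be served first, at its own optimal rate, without raising the total? And can one transmission be optimal for every cache capacity, or must it be redesigned whenever a capacity changes?

For equal capacities, the first question is answered by the schemes for degraded channels in \cite{AG,Joudeh}, which are the closest earlier work. For distinct but known capacities and $N\ge K$, zero-padding answers it, as explained in Section~\ref{s:Comparison}. The case left is that of \cite{AYG}, where capacities are distinct and $N<K$. The second question asks for successive refinement \cite{EC} with respect to the cache capacity. The RANDOM DELIVERY procedure of \cite{MN15,AYG} can be run without knowing the capacities, but it gives up all coding across files.

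We answer both questions affirmatively, for the placement of \cite{Wang,AYG} and in the limit of large files. For a set $V$ of users, let $M_{(1)}\le M_{(2)}\le\cdots$ be the capacities of its members, and define
\begin{equation}\label{eq:R}
R_\nu(V)\triangleq\sum_{i=1}^{\min\{\nu,|V|\}}\ \prod_{j=1}^{i}\Big(1-\frac{M_{(j)}}{N}\Big),
\end{equation}
and $R(V)\triangleq R_N(V)$. A standard index coding argument shows that $V$ alone needs worst-case rate at least $R(V)$. For one fixed set, this is also the value suggested by combining \cite{Wang} with \cite{YMA}. Our main result, Theorem~\ref{thm:main}, is that one code meets all of these bounds together, for every $V$ and every capacity vector. The same code produces a stream from which every user of capacity $M$ decodes after $\sum_{i=1}^{\nu}(1-M/N)^i$ file lengths, for all $M$, where $\nu$ is the number of distinct requests.

The construction does not use the XOR packets of \cite{MN15}. It arranges the library on a grid with one coordinate per requested file. The transmission for one capacity is a codeword in the dual of a tensor product code, a family that goes back to Wolf \cite{Wolf}. The transmissions for different capacities are linked by matrix pencils in the sum of the coordinates.

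Section~\ref{SystemModel} gives the model. Section~\ref{s:Results} contains the scheme, its analysis and the lower bounds. It also shows that, for i.i.d. capacities, no decentralized uncoded placement has a smaller expected worst-case rate. Section~\ref{s:Central} treats centralized placement. Comparisons are made in Section~\ref{s:Comparison}, and Section~\ref{Conc} concludes.

\textit{Notations:} We write $[a:b]$ for $\{a,\ldots,b\}$. All fields have characteristic two, logarithms are binary, and $0^0=1$. The \textit{rank} of a collection of linear functions is the dimension of their span. A basis of the span determines the collection, so the rank is the number of symbols needed to send it.

\section{System Model}\label{SystemModel}
The library $W=(W_1,\ldots,W_N)$ consists of independent files, each made of $F$ uniform bits. For each file, each of the users $U_1,\ldots,U_K$ draws a uniformly random ordering of the $F$ bit positions. The orderings are independent of each other and of the library. If $U_k$ has capacity $M\in[0,N]$, its cache $Z_k(M)$ holds the first $\lfloor MF/N\rfloor$ bits of each of its orderings. For a fixed capacity vector $\mu=(M_1,\ldots,M_K)$, this is the placement of \cite{Wang,AYG}. We call it \textit{uniform random placement}, and we put $q_k\triangleq1-M_k/N$.

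User $U_k$ requests file $d_k$. The orderings and the demand vector $d=(d_1,\ldots,d_K)$ are known to the server and to the users during delivery.

A vector of \textit{deadlines} $(\tau_1,\ldots,\tau_K)$ is achievable if the following holds for every $\varepsilon>0$, all large $F$ and every $d$. The server can send a bit sequence such that, with probability at least $1-\varepsilon$, each $U_k$ recovers $W_{d_k}$ from its cache and the first $(\tau_k+\varepsilon)F$ bits. The usual worst-case delivery rate is the smallest achievable common deadline. Achievability over the other networks considered below is defined in the same way, and is always required for every $d$.

\section{Decentralized Coded Caching}\label{s:Results}
A small example shows how two capacities can share one transmission.

\begin{exmp}
Let $N=2$, and let $\Omega$ consist of three elements of $\FF_8$. Each file is split into nine cells $W_n(i,j)\in\FF_8^2$, with $i,j\in\Omega$, so it has $18$ symbols. User $U_1$ requests $W_1$ and stores the cells of both files for $t_1$ values of $i$. User $U_2$ requests $W_2$ and stores the cells for $t_2$ values of $j$. These are the proportions that random placement produces for the capacities $2t_k/3$.

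Let $G$ be a $4\times6$ Vandermonde matrix with distinct nodes. Define the vectors $a(j)=G\,(W_1(i,j))_{i\in\Omega}$ and $b(i)=G\,(W_2(i,j))_{j\in\Omega}$ in $\FF_8^4$, and put
\begin{align*}
Y_1(i,j)&=a(j)+b(i),\\
Y_2(i,j)&=a_2(j)+b_2(i)+(i+j)\big(a_1(j)+b_1(i)\big).
\end{align*}
If $t_1=1$, then $U_1$ knows one $b(i)$. From $Y_1$ it obtains every $a(j)$, and hence the two missing cells for each $j$. If $t_1=2$, it obtains $a_2(j)+(i+j)a_1(j)$ from $Y_2$ for two values of $i$. This gives $a_1(j)$ and $a_2(j)$, and hence the one missing cell. The same holds for $U_2$, and for any further user whose cache and request have one of these two forms.

Five values of $Y_1$ determine the other four, so $Y_1$ costs $20$ symbols. As a polynomial of degree at most two in each variable, $Y_2$ has no term $i^2j^2$, so it costs $8$ symbols. These numbers equal $18(q+q^2)$ for $q=2/3$ and $q=1/3$, and both are optimal. Since $Y_2$ is a linear function of $Y_1$, the server can send $8$ symbols and then $12$ more, without knowing the capacities.

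If $t_1=1$ and $t_2=2$, then $U_1$ reads $12$ symbols of $Y_1$, and $U_2$ reads $6$ symbols of $Y_2$. Two of the latter are determined by the former. The total is $16=18(q_1+q_1q_2)$, which is again optimal.\qed
\end{exmp}

\subsection{Placement Phase}
The caches are filled as in Section~\ref{SystemModel}. We describe their contents by labels. Fix an integer $s\ge2$, and put $m=s^K$. A bit in position $\rho$ of the ordering of $U_k$ gets the $k$-th label $\lceil s\rho/F\rceil\in[1:s]$. Thus every bit has a label vector in $[1:s]^K$.

As $F\to\infty$, a given bit has a given label vector with probability tending to $1/m$. Two distinct bits both have it with probability tending to $1/m^2$. By Chebyshev's inequality, the following event has probability tending to one:
\begin{quote}
$\mathcal E$: in every file, every label vector is carried by at least $(1-1/s)F/m$ bits.
\end{quote}
This event involves neither the demands nor the capacities. We assume from now on that it holds.

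\subsection{Delivery Phase}
Let $L=m!$ and $\lambda_t=L(m-t)/t$ for $t\in[1:m]$. Let $\FF$ be a field with $2^c>2^mmL$ elements, and let $\Omega\subset\FF$ have $m$ elements. Denote by $\mathcal P_t$ the space of $\lambda_t$-tuples of polynomials in $y$ of degree less than $t$. Its dimension is $L(m-t)$.

\begin{lemma}\label{lem:pencil}
There are a constant $\lambda_1\times mL$ matrix $G$, and $\lambda_{t+1}\times\lambda_t$ matrices $A_t(y)$ of degree at most one for $t\in[1:m-1]$, with the following property. Put
\[
G_t(y)=A_{t-1}(y)\cdots A_1(y)\,G.
\]
For every $t\in[1:m]$ and every $Q\subset\Omega$ with $|Q|=m-t$, the map $w\mapsto G_t(y)w$ is a bijection from the vectors $w\in(\FF^L)^\Omega$ supported on $Q$ onto $\mathcal P_t$.
\end{lemma}

\begin{proof}
We use the singular blocks of Kronecker's normal form \cite{Gant}. For $r\in[0:t]$, consider the map
\[
(f_0,\ldots,f_r)\mapsto(f_1+yf_0,\ \ldots,\ f_r+yf_{r-1})
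\]
on polynomials of degree less than $t$. Its kernel is given by $f_i=y^if_0$ with $\deg f_0<t-r$, and has dimension $t-r$. Its image therefore has dimension $(r+1)t-(t-r)=r(t+1)$. So the map is onto the $r$-tuples of polynomials of degree less than $t+1$.

We have $t(\lambda_t-\lambda_{t+1})=L+\lambda_{t+1}$. Hence $\lambda_{t+1}$ is a sum of $\lambda_t-\lambda_{t+1}$ integers $r\in[0:t]$, and the corresponding numbers $r+1$ add up to $\lambda_t$. Let $A_t(y)$ be the direct sum of these blocks. It maps $\mathcal P_t$ onto $\mathcal P_{t+1}$. Consequently $A_{t-1}(y)\cdots A_1(y)$ maps $\mathcal P_1=\FF^{\lambda_1}$ onto $\mathcal P_t$.

For a given $Q$, the required property says that a determinant of order $L|Q|$ is nonzero. This determinant is a nonzero polynomial in the entries of $G$, because the columns of $G$ indexed by $Q$ can be chosen as a right inverse of the surjection above. The product of the determinants over all $Q$ has degree less than $|\FF|$, so some $G$ makes it nonzero.
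\end{proof}

\textit{The grid.} Suppose that $d$ contains $\nu$ distinct requests, and number the requested files $1,\ldots,\nu$. Fix a bijection between $\Omega$ and $[1:s]^K$, and write $\omega[k]$ for the $k$-th digit of $\omega\in\Omega$. Give the grid point $x=(x_1,\ldots,x_\nu)\in\Omega^\nu$ the label vector
\[
\big(x_{d_1}[1],\ x_{d_2}[2],\ \ldots,\ x_{d_K}[K]\big).
\]
Each label vector belongs to exactly $m^{\nu-1}$ grid points. Let
\[
J=\big\lfloor(1-1/s)F/(cLm^\nu)\big\rfloor.
\]
By $\mathcal E$, we can assign to the grid points disjoint sets of $JcL$ bits of each requested file, so that every bit has the label vector of its point. This gives $J$ copies of the grid, which are encoded separately and identically. In one copy, file $n$ has a \textit{cell} $W_n(x)\in\FF^L$ at each point $x$.

Let $X_0$ consist of the bits of the requested files that are unassigned, or that have some label equal to $1$. Then
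\begin{equation}\label{eq:X0}
|X_0|\le\nu(K+1)F/s+O(1).
\end{equation}
For user $U_k$ with capacity $M$, put $a=\max\{1,\lfloor sM/N\rfloor\}$ and
\begin{gather*}
P_k=\{\omega\in\Omega:\omega[k]\le a\},\qquad t_k=|P_k|=am/s,\\
B_k=\{x\in\Omega^\nu:x_{d_k}\in P_k\}.
\end{gather*}
From $Z_k(M)$ and $X_0$, the user knows the cells of all requested files at all points of $B_k$. Different users are described by different digits. So, for uniform $x$, the events $\{x\in B_k\}$ are independent, with probabilities $t_k/m$.

\textit{Encoding.} An \textit{$n$-line} is a set of $m$ grid points that differ only in coordinate $n$. Let $w_n(x)\in(\FF^L)^\Omega$ list the cells of file $n$ on the $n$-line through $x$. It does not depend on $x_n$. For $t\in[1:m]$, define
\begin{equation}\label{eq:Y}
Y_t(x)=G_t(x_1+\cdots+x_\nu)\sum_{n=1}^{\nu}w_n(x)\ \in\FF^{\lambda_t}.
\end{equation}
These arrays are nested, because
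\begin{equation}\label{eq:nest}
Y_{t+1}(x)=A_t(x_1+\cdots+x_\nu)\,Y_t(x).
\end{equation}
The message $X_k(M)$ consists of $X_0$ and, in each of the $J$ copies, the restriction of $Y_{t_k}$ to $B_k$. It does not involve the capacity of any other user. Algorithm~\ref{alg} gives two ways of transmitting. Only the first needs the capacities.

\begin{algorithm}[t]
\caption{Delivery Phase}\label{alg}
\begin{algorithmic}[1]
\Procedure{Ordered Delivery}{$k_1,\ldots,k_K$}
\For{$i=1,\ldots,K$}
\State send, one at a time, each bit of $X_{k_i}(M_{k_i})$ that is not in the span of the bits already sent
\EndFor
\EndProcedure
\Statex
\Procedure{Stream Delivery}{}
\State send $X_0$
\For{$t=m-1,\ldots,1$}
\State in each copy, extend the basis sent for $Y_{t+1}$ to a basis for $Y_t$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\textit{Decoding.} Let $n=d_k$ and $t=t_k$. If $x\in B_k$ and $n'\ne n$, the $n'$-line through $x$ lies in $B_k$. So $U_k$ knows $w_{n'}(x)$ and removes it from \eqref{eq:Y}. On each $n$-line, it is left with the values of $G_t(y)w_n$ at $t$ distinct points $y$. The degree is less than $t$, so interpolation recovers $G_t(y)w_n$. The user subtracts the contribution of the cells indexed by $P_k$. Lemma~\ref{lem:pencil}, with $Q=\Omega\setminus P_k$, then gives the other cells of the line.

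\subsection{Delivery Rate Analysis}

\begin{theorem}\label{thm:main}
Fix $N$, $K$ and $\varepsilon>0$, and use uniform random placement. With probability tending to one as $F\to\infty$, the orderings have the following property. For every demand vector, with $\nu$ distinct requests, there are binary linear functions $X_k(M)$ of the library, for $k\in[1:K]$ and $M\in[0,N]$, and one binary linear stream, such that:
\begin{enumerate}
\item[(a)] $W_{d_k}$ is determined by $X_k(M)$ and $Z_k(M)$.
\item[(b)] For every $\mu\in[0,N]^K$ and every $V\subset[1:K]$,
\[
\operatorname{rank}\big(X_k(M_k):k\in V\big)\le\big(R_\nu(V)+\varepsilon\big)F.
\]
\item[(c)] For every $k$ and $M$, the file $W_{d_k}$ is determined by $Z_k(M)$ and the first
\[
\Big(\sum_{i=1}^{\nu}\big(1-\tfrac MN\big)^i+\varepsilon\Big)F
\]
bits of the stream.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) was shown above. In Steps 1--4 we work in one copy of the grid, where a file has $Lm^\nu$ symbols, and ranks are taken over $\FF$.

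\textit{Step 1: one capacity.} Let $\mathcal C_{t,n}$ be the space of functions $\Omega^\nu\to\FF^{\lambda_t}$ that, on every $n$-line, are polynomials of degree less than $t$ in $x_n$. Write $Y_t=\sum_nf_n$, where $f_n$ is the contribution of file $n$ to \eqref{eq:Y}. Then $f_n\in\mathcal C_{t,n}$. On an $n$-line, $f_n$ depends only on the cells of file $n$ on that line. By Lemma~\ref{lem:pencil}, these cells can be chosen to produce any polynomial of degree less than $t$, since $\mathcal P_t$ is invariant under translations of $y$.

The monomials $\prod_nx_n^{e_n}$ with all $e_n<m$ form a basis of the scalar functions on the grid. In each component, $\mathcal C_{t,n}$ is spanned by those with $e_n<t$. Hence, on a grid with $g$ coordinates,
\begin{equation}\label{eq:dim}
\dim\sum_{n=1}^{g}\mathcal C_{t,n}=\lambda_tm^g\Big(1-\big(1-\tfrac tm\big)^g\Big).
\end{equation}
With $\hat q=1-t/m$ we have $\lambda_t=L\hat q/(1-\hat q)$, and so
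\begin{equation}\label{eq:level}
\operatorname{rank}Y_t\le Lm^\nu(\hat q+\hat q^2+\cdots+\hat q^\nu).
\end{equation}

\textit{Step 2: removing one user.} Rename the members of $V$ as $1,\ldots,u$, in order of nondecreasing capacity. Then $t_1\le\cdots\le t_u$. Write $\tilde X_i$ for the restriction of $Y_{t_i}$ to $B_i$. For $i\in[0:u]$, put
\begin{align*}
D_i&=[1:\nu]\setminus\{d_1,\ldots,d_i\},\\
\Gamma_i&=\Omega^\nu\setminus(B_1\cup\cdots\cup B_i).
\end{align*}
Let $\mathcal W_i$ be the space of libraries in which the files outside $D_i$ are zero, and the files in $D_i$ are zero outside $\Gamma_i$. The space $\mathcal W_0$ contains all libraries.

For each $n\in D_i$, the set $\Gamma_i$ is a union of $n$-lines. By Step 1, it follows that
\begin{equation}\label{eq:image}
Y_t(\mathcal W_i)=\Big\{\sum_{n\in D_i}f_n:\ f_n\in\mathcal C_{t,n},\ f_n=0\text{ off }\Gamma_i\Big\}.
\end{equation}

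We claim that if $W\in\mathcal W_{i-1}$ and $\tilde X_i(W)=0$, then some $W'\in\mathcal W_i$ satisfies $Y_{t_i}(W')=Y_{t_i}(W)$.

Put $t=t_i$, and define an operator $\Theta$ on functions on the grid as follows.
\begin{itemize}
\item If $d_i\in D_{i-1}$ (a \textit{new} request), then on each $d_i$-line $\Theta$ subtracts from $f$ the polynomial of degree less than $t$ that agrees with $f$ on $P_i$.
\item If $d_i\notin D_{i-1}$ (a \textit{repeated} request), then $\Theta$ sets $f$ to zero on $B_i$ and leaves it unchanged elsewhere.
\end{itemize}
In both cases $\Theta f$ vanishes on $B_i$, and $\Theta f=f$ whenever $f$ vanishes on $B_i$. The operator applies one fixed scalar matrix along coordinate $d_i$, so it maps $\mathcal C_{t,n}$ into itself for $n\ne d_i$. It also preserves the property of vanishing off $\Gamma_{i-1}$. For a repeated request this is clear, and for a new request it holds because $\Gamma_{i-1}$ is a union of $d_i$-lines. Finally, for a new request $\Theta$ annihilates $\mathcal C_{t,d_i}$.

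Now write $Y_t(W)=\sum_{n\in D_{i-1}}f_n$ as in \eqref{eq:image}. This function vanishes on $B_i$, so
\[
Y_t(W)=\Theta Y_t(W)=\sum_{n\in D_i}\Theta f_n.
\]
Each $\Theta f_n$ in this sum lies in $\mathcal C_{t,n}$ and vanishes off $\Gamma_i$. The claim follows from \eqref{eq:image}.

Let $\rho_i$ be the rank of $(\tilde X_{i+1},\ldots,\tilde X_u)$ on $\mathcal W_i$, and let $\sigma_i$ be the rank of $\tilde X_i$ on $\mathcal W_{i-1}$, both divided by $Lm^\nu$. Then $\rho_{i-1}-\sigma_i$ is the normalized rank of $(\tilde X_{i+1},\ldots,\tilde X_u)$ on $\mathcal W_{i-1}\cap\ker\tilde X_i$. By \eqref{eq:nest}, these later messages are functions of $Y_{t_i}$. By the claim, every value that they take on this subspace is also taken on $\mathcal W_i$. Therefore
\begin{equation}\label{eq:rec}
\rho_{i-1}\le\sigma_i+\rho_i.
\end{equation}

\textit{Step 3: the cost of one user.} Put $\hat q_i=1-t_i/m$ and $\Pi_i=\hat q_1\cdots\hat q_i$, and set $\Pi_i=0$ for $i>u$. On $\mathcal W_{i-1}$, the message $\tilde X_i$ is supported on $B_i\cap\Gamma_{i-1}$. By independence, this set has $m^\nu(1-\hat q_i)\hat q_1\cdots\hat q_{i-1}$ points. Each point carries $\lambda_{t_i}=L\hat q_i/(1-\hat q_i)$ symbols. Hence $\sigma_i\le\Pi_i$.

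For a repeated request, $D_i=D_{i-1}$, and membership in $B_i\cap\Gamma_{i-1}$ does not depend on the coordinates in $D_i$. This set is then a disjoint union of grids with $|D_i|$ coordinates. On each of them, \eqref{eq:image} and \eqref{eq:dim} apply. Thus, for a repeated request,
\begin{equation}\label{eq:rep}
\sigma_i\le\Pi_i\big(1-\hat q_i^{\,|D_i|}\big).
\end{equation}

\textit{Step 4: summation.} We show by backward induction on $i$ that
\begin{equation}\label{eq:ind}
\rho_i\le\sum_{l=i+1}^{i+|D_i|}\Pi_l.
\end{equation}
For $i=u$ both sides are zero. Assume \eqref{eq:ind} for $i$, and put $g=|D_i|$. If request $i$ is new, then $|D_{i-1}|=g+1$, and \eqref{eq:rec} with $\sigma_i\le\Pi_i$ gives the bound for $i-1$. If it is repeated, then $|D_{i-1}|=g$. The $\hat q_l$ are nonincreasing, so $\Pi_{i+g}\le\Pi_i\hat q_i^{\,g}$. By \eqref{eq:rec} and \eqref{eq:rep},
\[
\rho_{i-1}\le\sum_{l=i}^{i+g}\Pi_l-\Pi_i\hat q_i^{\,g}\le\sum_{l=i}^{i+g-1}\Pi_l,
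\]
as required. At $i=0$ we obtain $\rho_0\le\Pi_1+\cdots+\Pi_\nu$. This is $R_\nu(V)$ with each $q_k$ replaced by $\hat q_k$.

\textit{Step 5: rounding.} We have $\hat q_k\le q_k+1/s$, and both numbers lie in $[0,1]$. So the replacement raises $R_\nu(V)$, or the sum in \eqref{eq:level}, by at most $\nu^2/s$. The $J$ copies together contain $JcLm^\nu\le F$ bits of each file. Adding \eqref{eq:X0} and using $\nu\le K$, the total excess is at most $3K^2F/s+O(1)$ bits. Choose $s>3K^2/\varepsilon$. Part (b) then follows from Step 4. Part (c) follows from \eqref{eq:nest} and \eqref{eq:level}, applied to STREAM DELIVERY.
\end{proof}

\subsection{Lower Bounds and Optimality}
The next lemma is the acyclic bound of index coding \cite{BBJK}, as applied to caching in \cite{WTP,YMA}. We include its short proof.

\begin{lemma}\label{lem:acyclic}
Under uniform random placement, let $U_{k_1},\ldots,U_{k_r}$ request distinct files. Suppose that each of them can decode from its cache and an observation $O$, with vanishing error probability. Then, conditionally on the orderings,
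\[
I(W;O)\ge F\sum_{i=1}^{r}q_{k_1}\cdots q_{k_i}-o(F).
\]
\end{lemma}

\begin{proof}
Let $E_i$ be the bits of the file requested by $U_{k_i}$ that none of $U_{k_1},\ldots,U_{k_i}$ stores. Give a decoder $O$ and all library bits outside $E_1\cup\cdots\cup E_r$. It knows the cache of $U_{k_1}$, and so recovers $E_1$. It then knows the cache of $U_{k_2}$, recovers $E_2$, and so on. Fano's inequality gives $I(W;O)\ge\sum_i\mathbb E|E_i|-o(F)$. Finally, $\mathbb E|E_i|\ge Fq_{k_1}\cdots q_{k_i}$.
\end{proof}

Apply the lemma when the $\min\{N,|V|\}$ members of $V$ with the smallest caches request distinct files. It shows that $V$ needs worst-case rate at least $R(V)$. Since $R_\nu(V)\le R(V)$, Theorem~\ref{thm:main}(b) is worst-case optimal for every $V$ and every $\mu$. Next apply it to $\nu$ users of capacity $M$ with distinct requests. It shows that the length in Theorem~\ref{thm:main}(c) cannot be lowered for any demand vector, even by a code designed for that $M$ alone.

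\begin{corollary}\label{cor}
Under uniform random placement, the following hold for all $N$, $K$ and $\mu$.
\begin{enumerate}
\item[(i)] Deadlines $(\tau_1,\ldots,\tau_K)$ are achievable if and only if
\[
\tau_k\ge R(\{j:\tau_j\le\tau_k\})\quad\text{for all }k.
\]
\item[(ii)] Let the server be the root of a directed tree of error-free links, with the users at the leaves and no caches at the relays. Let $V_e$ be the set of users below link $e$. Link rates $(c_e)$ are achievable if and only if $c_e\ge R(V_e)$ for all $e$.
\item[(iii)] Consider a real Gaussian broadcast channel with signal-to-noise ratios $0<\gamma_1\le\cdots\le\gamma_K$, and let $C(\gamma)=\frac12\log(1+\gamma)$. The least achievable number $T^*$ of channel uses per file bit satisfies
\[
\max_k\frac{R([1:k])}{C(\gamma_k)}\le T^*\le\max_k\frac{R([1:k])}{C(\gamma_k/K)}.
\]
In particular, if $\gamma_k=P^{\alpha_k}$ with $\alpha_k>0$ and $P\to\infty$, then $T^*C(P)\to\max_kR([1:k])/\alpha_k$.
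\end{enumerate}
\end{corollary}

\begin{proof}
Each converse is Lemma~\ref{lem:acyclic}. In (i), $O$ is the prefix available to $U_k$, and in (ii) it is the message on link $e$. In (iii) it is the channel output of $U_k$, from which the outputs of $U_1,\ldots,U_{k-1}$ can be simulated by adding noise.

For achievability in (i), run ORDERED DELIVERY in order of deadlines and use Theorem~\ref{thm:main}(b). In (ii), link $e$ carries a basis for $(X_k(M_k):k\in V_e)$. A relay can compute its outgoing messages, since their spans lie in the span of the incoming one.

For (iii), we use superposition coding \cite[Proposition~1]{AG}. It delivers the first $k$ layers to $U_k$, at cumulative rates $0=\beta_0\le\beta_1\le\cdots\le\beta_K$, whenever
\[
\sum_k\big(2^{2\beta_k}-2^{2\beta_{k-1}}\big)/\gamma_k\le1.
\]
This condition holds if $\beta_k\le C(\gamma_k/K)$ for all $k$. Cut the output of ORDERED DELIVERY, run in the order $1,\ldots,K$, into layers at the nondecreasing positions $(R([1:k])+\varepsilon)F$.
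\end{proof}

\begin{remark}
The worst-case rate $R(V)$ cannot be replaced by the optimal rate for the actual requests of $V$. Let $N=2$ and $d=(1,1,2)$, and let each user store a fraction $p=1-q\in(0,1)$. Users $U_1,U_2$ alone need rate $q$, and all three need $q+q^2$. Suppose that $X$ serves $U_1,U_2$ at rate $q$, and that an extension $X'$ of $X$ serves $U_3$. Then $H(X|W_1,Z_k)=o(F)$ for $k=1,2$. Let $Z$ be the bits stored by both $U_1$ and $U_2$. Submodularity and the independence of the library bits give $H(X|W_1,Z)=o(F)$. Hence
\begin{align*}
H(X')&\ge H(X)+H(W_2|X,W_1,Z,Z_3)-o(F)\\
&\ge\big(q+q(1-p^2)\big)F-o(F),
\end{align*}
and $q+q(1-p^2)>q+q^2$.
\end{remark}

We next show that the placement itself cannot be improved on average. In a general \textit{decentralized uncoded placement}, each user independently stores at most $M_kF$ library bits. It chooses their positions by a common randomized rule, which may depend on its own capacity, on $K$ and on the distribution of the capacities.

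\begin{theorem}\label{thm:placement}
Let $M_1,\ldots,M_K$ be i.i.d., with any distribution on $[0,N]$. For a decentralized uncoded placement, let $\ell$ be the least message length that permits zero-error delivery for every demand vector, given the cached positions. Then
\[
\mathbb E[\ell]/F\ge\mathbb E\big[R([1:K])\big].
\]
Uniform random placement attains this bound as $F\to\infty$.
\end{theorem}

\begin{proof}
Write $M_k=\phi(\xi_k)$, with $\phi$ nondecreasing and the $\xi_k$ i.i.d. uniform on $[0,1]$. Rename the users so that $\xi_1<\cdots<\xi_K$, and put $\xi_{K+1}=1$. Let the first $\min\{N,K\}$ users request a uniformly random list of distinct files. The decoder in the proof of Lemma~\ref{lem:acyclic} shows that $\ell\ge\sum_i|E_i|$.

Fix $i$ and condition on $\xi_{i+1}$. Apart from their order, the first $i$ users and their caches are then i.i.d. Let $\theta_b$ be the probability that such a user does not store library bit $b$, and let $\bar q$ be its mean value of $1-M/N$. The cache constraint gives $\sum_b\theta_b\ge NF\bar q$. The request of the $i$-th user is uniform, so by Jensen's inequality
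\[
\mathbb E\big[|E_i|\,\big|\,\xi_{i+1}\big]=\frac1N\sum_b\theta_b^{\,i}\ge F\bar q^{\,i}=F\,\mathbb E[q_1\cdots q_i|\xi_{i+1}].
\]
Take expectations and sum over $i$. For achievability, use Theorem~\ref{thm:main}(b) when $\mathcal E$ holds, and send the whole library otherwise.
\end{proof}

\section{Centralized Coded Caching}\label{s:Central}
If the orderings may be coordinated, a shorter stream is possible. For $t\in[0:K]$, put
\[
r_\nu\Big(\frac{tN}K\Big)=\frac{\binom K{t+1}-\binom{K-\nu}{t+1}}{\binom Kt}=\sum_{i=1}^{\nu}\frac{\binom{K-t}i}{\binom Ki}.
\]
Extend $r_\nu$ to $[0,N]$ by linear interpolation. The second expression shows that it is convex. We use two results of \cite{YMA}.
\begin{itemize}
\item If all users have capacity $M$, then $r_{\min\{N,K\}}(M)$ is the least worst-case rate over all uncoded placements.
\item Given subfiles $W_{n,V}$ of equal size, indexed by the sets $V$ of $t$ users, form the sums $\sum_{k\in S}W_{d_k,S\setminus\{k\}}$ for $|S|=t+1$. If $d$ has $\nu$ distinct requests, then all of these sums are linear combinations of $\binom K{t+1}-\binom{K-\nu}{t+1}$ of them.
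\end{itemize}
In \cite{YMA}, each $t$ has its own placement and its own transmission. We show that one of each is enough.

\begin{theorem}\label{thm:central}
Fix $N$, $K$ and $\varepsilon>0$. For all large $F$ there are deterministic orderings, which depend on $K$ and on the identities of the users, with the following property. For every demand vector with $\nu$ distinct requests, there is one linear stream such that, for all $k$ and all $M\in[0,N]$, the file $W_{d_k}$ is determined by $Z_k(M)$ and the first $(r_\nu(M)+\varepsilon)F$ bits.
\end{theorem}

\begin{proof}
Take a field $\FF$ containing distinct elements $z_1,\ldots,z_K$, and put $v^{i}_j=(1,z_j,\ldots,z_j^{i-1})\in\FF^i$. Any $i$ of the vectors $v^i_j$ form a basis. Suppose first that each file consists of $K!$ symbols $W_{n,\pi}$, indexed by the permutations $\pi$ of $[1:K]$. At \textit{level} $t$, user $U_k$ stores those with $k\in\{\pi_1,\ldots,\pi_t\}$.

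Define $h_{\pi,i}\in\FF^{K-i+1}$ by requiring that $\langle v^{K-i+1}_{\pi_l},h_{\pi,i}\rangle$ equal $1$ for $l=i$ and $0$ for $l>i$. For $|V|=t$, put
\[
\tilde W_{n,V}=\sum_{\pi:\{\pi_1,\ldots,\pi_t\}=V}W_{n,\pi}\ \bigotimes_{i\le t}v^i_{\pi_i}\otimes\bigotimes_{i>t}h_{\pi,i}.
\]
This vector has $t!(K-t)!$ coordinates.

The tensors in this sum are linearly independent. Indeed, the vectors $v^t_j$, $j\in V$, form a basis, so factor $t$ separates the terms according to $\pi_t$. Given $\pi_t$, factor $t-1$ separates them according to $\pi_{t-1}$, and so on down to factor $1$. Likewise, for fixed $V$ the vector $h_{\pi,t+1}$ depends only on $\pi_{t+1}$, and these vectors form the dual basis of $(v_j^{K-t})_{j\notin V}$. So factor $t+1$ separates the terms according to $\pi_{t+1}$, and so on up to factor $K$. Hence $\tilde W_{n,V}$ is an invertible function of the part of file $n$ that is stored, at level $t$, exactly by the users in $V$.

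It follows that a user at level $t$ decodes in the usual way from the collection $Y^{t}$ of the sums
\[
Y_S=\sum_{k\in S}\tilde W_{d_k,S\setminus\{k\}},\qquad|S|=t+1.
\]
By the second result above, $\operatorname{rank}Y^t\le K!\,r_\nu(tN/K)$.

Let $\Lambda_j$ act on factor $t+1$ by $h\mapsto\langle v_j^{K-t},h\rangle\,v_j^{t+1}$, and as the identity on the other factors. If $|V|=t+1$ and $j\in V$, then $\Lambda_j\tilde W_{n,V\setminus\{j\}}$ consists exactly of the terms of $\tilde W_{n,V}$ with $\pi_{t+1}=j$. So $\tilde W_{n,V}=\sum_{j\in V}\Lambda_j\tilde W_{n,V\setminus\{j\}}$. For $|S|=t+2$, this gives
\[
Y_S=\sum_{k\in S}\ \sum_{j\in S\setminus\{k\}}\Lambda_j\tilde W_{d_k,S\setminus\{j,k\}}=\sum_{j\in S}\Lambda_jY_{S\setminus\{j\}}.
\]
Thus $Y^{t+1}$ is a linear function of $Y^t$.

For general $F$, split each file into $J$ copies of this structure. The $O(1)$ remaining bits are placed last in the orderings and first in the stream. User $U_k$ orders the symbols by the position of $k$ in $\pi$, and then by the index of the copy. The stream runs through $t=K-1,\ldots,0$. For each $t$ it runs through the copies $J,\ldots,1$, extending the basis for $Y^{t+1}$ to a basis for $Y^t$.

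Let $KM/N=t+\theta$, with $t$ an integer and $0\le\theta<1$. A user of capacity $M$ has level $t+1$ in the first $\lfloor\theta J\rfloor$ copies, and level $t$ in the others. It can therefore decode after at most $r_\nu(M)F+O(1)$ bits.
\end{proof}

\section{Comparison with the State-of-the-Art and Numerical Results}\label{s:Comparison}
Let $W_{n,V}$ be the bits of file $n$ stored exactly by the users in $V$. The scheme of \cite{Wang} forms, for each set $S$, the zero-padded XOR of the subfiles $W_{d_k,S\setminus\{k\}}$, $k\in S$. User $U_k$ reads the first $|W_{d_k,S\setminus\{k\}}|$ bits of this packet. The parts read by a set $V$ have total length $\sum_S\max_{k\in S\cap V}|W_{d_k,S\setminus\{k\}}|\approx R_K(V)F$. This is optimal when $N\ge K$, although the packets depend on all the capacities.

When $N<K$, the parts read by $V$ can exceed $R(V)F$ even after all linear redundancy is removed. This happens already for $N=1$ and $\mu=(\frac13,\frac12,\frac12,\frac23)$. We omit the file index and measure lengths in units of $F/36$. Then $W_{\{1,2\}}$ and $W_{\{1,3\}}$ have one unit, $W_{\{2,3\}}$ and $W_{\{1,4\}}$ have two, and $W_{\{2,4\}}$ and $W_{\{3,4\}}$ have four. User $U_2$ reads $18$ independent units. The only ones that involve the second units of these subfiles are
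\[
W_{\{2,4\}}+W_{\{1,4\}}\quad\text{and}\quad W_{\{3,4\}}+W_{\{2,4\}}+W_{\{2,3\}}.
\]
User $U_3$ reads the second unit of $W_{\{3,4\}}+W_{\{1,4\}}$, which is outside their span. So the joint rank is at least $19$ units, while $R(\{2,3\})=18/36$.

Table~\ref{tab} evaluates our results on the example of \cite{AYG}. The rate $1.758$ reported there equals $R([1:4])=225/128$, so it is optimal for this placement. With the same total, the three users with larger caches can all finish earlier. A server that knows none of the capacities needs only about $3\%$ more in total.

\begin{table}[t]
\centering
\caption{Worst-case decoding times, in file lengths, for $N=2$ and $\mu=(1/8,1/4,1/2,1)$. The first two rows give the length of the whole transmission.}
\label{tab}
\begin{tabular}{lcccc}
\hline
 & $U_1$ & $U_2$ & $U_3$ & $U_4$\\
\hline
Scheme of \cite{Wang} & \multicolumn{4}{c}{2.681}\\
Scheme of \cite{AYG} & \multicolumn{4}{c}{1.758}\\
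Ordered, $U_1$ to $U_4$ & 0.938 & 1.758 & 1.758 & 1.758\\
Ordered, $U_4$ to $U_1$ & 1.758 & 1.531 & 1.125 & 0.500\\
Stream, capacities unknown & 1.816 & 1.641 & 1.313 & 0.750\\
\hline
\end{tabular}
\end{table}

The differences are larger for the profile $M_k=\alpha^{K-k}M$ studied in \cite{AYG}. Take $N=50$, $K=70$, $\alpha=0.97$ and $M=20$, and let all files be requested. With STREAM DELIVERY, the user with the largest cache decodes after $1.5$ file lengths, and the user with the smallest cache after $17.9$. Sending random linear combinations of the files in rotation also needs no knowledge of the capacities, but it takes $30$ and $47.6$ file lengths, respectively.

\section{Conclusions}\label{Conc}
Under uniform random placement and for large files, one linear code attains the optimal worst-case rate of every set of users, for every capacity vector and any number of files. This determines the achievable deadlines. A single stream also attains the optimal equal-capacity rate for every capacity, both for this placement and for centralized uncoded placement.

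Three questions are left open. The optimality statements do not cover coded placement. The file sizes used in the proofs are very large, and we have not tried to reduce them. Finally, a user must receive a prefix of the stream, and we do not know whether an arbitrary subset of the same size can always suffice, as would be needed on an erasure channel.

\begin{thebibliography}{99}
\bibitem{MN14} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.
\bibitem{MN15} M. A. Maddah-Ali and U. Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, no.~4, 2015.
\bibitem{Wang} S. Wang, W. Li, X. Tian, and H. Liu, ``Coded caching with heterogenous cache sizes,'' arXiv:1504.01123, 2015.
\bibitem{AYG} M. Mohammadi Amiri, Q. Yang, and D. G\"und\"uz, ``Decentralized coded caching with distinct cache capacities,'' arXiv:1610.03792, 2016.
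\bibitem{AYGj} M. Mohammadi Amiri, Q. Yang, and D. G\"und\"uz, ``Decentralized caching and coded delivery with distinct cache capacities,'' arXiv:1611.01579, 2016.
\bibitem{YMA} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.
\bibitem{IZY} A. M. Ibrahim, A. A. Zewail, and A. Yener, ``Coded caching for heterogeneous systems: An optimization perspective,'' arXiv:1810.08187, 2018.
\bibitem{WangCui} Q. Wang, Y. Cui, S. Jin, J. Zou, C. Li, and H. Xiong, ``Optimization-based decentralized coded caching for files and caches with arbitrary sizes,'' arXiv:1905.01633, 2019.
\bibitem{AG} M. Mohammadi Amiri and D. G\"und\"uz, ``Caching and coded delivery over Gaussian broadcast channels for energy efficiency,'' arXiv:1712.03433, 2017.
\bibitem{Joudeh} H. Joudeh, E. Lampiris, P. Elia, and G. Caire, ``Fundamental limits of wireless caching under mixed cacheable and uncacheable traffic,'' arXiv:2002.07691, 2020.
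\bibitem{EC} W. H. R. Equitz and T. M. Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~2, 1991.
\bibitem{Wolf} J. K. Wolf, ``On codes derivable from the tensor product of check matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~2, 1965.
\bibitem{Gant} F. R. Gantmacher, \emph{The Theory of Matrices}, vol.~2. Chelsea, 1959.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.
\bibitem{WTP} K. Wan, D. Tuninetti, and P. Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020.
\end{thebibliography}

\end{document}
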